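# The value of probing in model predictive control with small bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-reflective model predictive control (MPC) describes noise by its variances and a bound $\gamma$ on its support. This paper determines how much probing can gain under such bounded noise. The plants are smooth, the horizon is fixed, the nominal optimum is regular, and each noise variable is $\gamma$ times a fixed bounded random variable. The benchmark is certainty equivalent MPC supplied with the exact conditional mean.

For $2<q<4$, this benchmark is within $O(\gamma^q)$ of the best causal controller, for all such plants and process noise laws, if and only if the squared Hellinger distance between the measurement noise law and its translate by $\sigma$ is $O(|\sigma|^{2-4/q})$. In the same worst-case sense, the gap is $o(\gamma^2)$ exactly when this law has a density. It is $O(\gamma^4)$ if the density has bounded variation. On the example that motivated self-reflective MPC, with a binary initial error, no process noise and arcsine sensor noise, that controller never probes for small $\gamma$. A single pulse improves on it by order $\gamma^{8/3}$, and no controller gains a larger order.

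## 1. Introduction

An input to a nonlinear system can change both the state and what later measurements reveal about it. This observation goes back to Feldbaum [5], and its relation to certainty equivalence was worked out by Bar-Shalom and Tse [1]. Practical dual controllers usually measure information by the variance of an extended Kalman filter (EKF) [9]. The self-reflective MPC of Houska, Telen, Logist and Van Impe [8], see also [6], weights this variance by matrices from a backward Riccati recursion. Its objective is derived from an expansion of the expected loss of optimality with remainder $O(\gamma^3)$. The noise is only assumed to be independent and centered, with given variances and support in a ball of radius $\gamma$.

This leaves open how much another way of probing could gain under the same noise model. For state feedback, the corresponding question is settled. Following Fleming's work in continuous time [7], Messerer, Baumgärtner, Lucia and Diehl [14] show that nominal MPC is within $O(\gamma^4)$ of optimal on smooth, regular problems, for every compactly supported noise law. For output feedback, general upper bounds are derived in [2]. For bilinear observations with Gaussian noise, [16] shows that separation fails, and [13] studies how the gap grows with the horizon. These works do not determine the order in $\gamma$ for output feedback with bounded noise. It turns out that the fourth order law can fail, and that the correct order depends on a property of the sensor noise that variances do not record.

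Several ideas below come from other fields. Hellinger distances replace Fisher information in nonregular statistics [10] and in nonregular experiment design [11]. That a weak signal usually has no marginal value, with exceptions when supports move, is known in economics [15, 3]. Continuity of the minimum mean-square error is studied in [17]. The proof of the upper bound uses Marchaud's passage from second to first differences [12], and it pairs two increments in the manner of the commutator estimate in [4].

### 1.1. Contribution

Section 2 defines the avoidable loss of a controller and the squared Hellinger modulus $\chi$ of the measurement noise. Section 3 computes the gain of one probing pulse in the motivating example of [8]. Sections 4 and 5 reduce a general plant to a sequential estimation problem and analyze its closed-loop conditional means.

The main result is the upper bound of Theorem 6.2, which holds against all causal controllers. Section 7 proves matching lower bounds and obtains the equivalences in Corollary 7.2. The table lists the resulting orders for certainty equivalent MPC with the exact conditional mean. Each order is an upper bound for every plant satisfying Assumptions 1–3, and is attained by some such plant.

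| Measurement noise law | Worst-case avoidable loss |
|---|---|
| no density | $\gamma^2$ |
| density proportional to $(1-v^2)^{s-1}$, $0<s<1$ | $\gamma^{4/(2-s)}$ |
| $\chi(t)=O(t)$ | $\gamma^4\log^2(1/\gamma)$, attained for some such law |
| density of bounded variation, or $\chi(t)=O(t^s)$ with $s>1$ | $\gamma^4$ |

The last row extends the fourth order law to output feedback with uniform or truncated Gaussian sensor noise. Section 8 finds the exact order by which self-reflective MPC can be improved on its motivating example.

### 1.2. Notation

We write $y^{[k]}=(y_0,\dots,y_k)$ and $u_{[k]}=(u_k,\dots,u_{N-1})$, with $y^{[-1]}$ empty. The Euclidean norm is $|\cdot|$, and $\|X\|_P=(\mathbb E_P|X|^2)^{1/2}$. Positive constants $c,C$ may change from line to line. They may depend on the plant, the horizon and the noise laws, but not on $\gamma$. The symbol $\asymp$ denotes bounds in both directions up to such constants. Throughout, $\gamma>0$ is sufficiently small.

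## 2. Preliminaries

Consider the system

$$
x_{k+1}=f(x_k,u_k)+\gamma w_k,\qquad \eta_k=h(x_k)+\gamma v_k,\qquad x_0=\bar x_0+\gamma\xi
$$

for $k=0,\dots,N-1$. A *controller* $\pi$ chooses $u_k$ from a compact set $\mathbb U$ as a Borel function of $\eta^{[k-1]}$. It may depend on $\gamma$ and on all noise laws.

**Assumption 1.** The functions $f,h$, the stage cost $l$ and the terminal cost $m$ are of class $C^3$.

**Assumption 2.** The variables $\xi,w_k,v_k$ are independent, have mean zero and take values in unit balls. Their laws do not depend on $\gamma$. All $v_k$ have the same law $\nu$ on $\mathbb R^{n_h}$.

Put $\omega=(\xi,w_0,\dots,w_{N-1})$. Let $x_k(u,\gamma\omega)$ be the state generated by an input sequence $u$, and let

$$
F(u,\gamma\omega)=\sum_{k=0}^{N-1}l(x_k,u_k)+m(x_N).
$$

**Assumption 3.** The nominal cost $F(\cdot,0)$ has a unique minimizer $\bar u$ on $\mathbb U^N$. It is an interior point, and $\nabla^2_{uu}F(\bar u,0)\succ0$.

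A *plant* is any choice of the above data other than $\nu$ that satisfies these assumptions. In particular, it includes the laws of $\xi$ and $w_k$, which may be degenerate, as in [8]. The expected cost and the *avoidable loss* of a controller are

$$
J(\pi)=\mathbb E\,F(u,\gamma\omega),\qquad R(\pi)=J(\pi)-\inf_{\pi'}J(\pi').
$$

The expected loss of optimality in [8] is $J(\pi)$ minus the expected cost of a clairvoyant controller. Thus $R(\pi)$ is the part of that loss which a causal controller can remove.

Let $\mu_k(x)$ be the first input of an optimal noise-free plan from state $x$ at time $k$ to time $N$. *Certainty equivalent MPC* applies

$$
u_k=\mu_k(\hat x_k),\qquad \hat x_k=\mathbb E[x_k\mid\eta^{[k-1]}].
$$

Its cost and avoidable loss are $J_{\rm CE}$ and $R_{\rm CE}$. We use the exact conditional mean because, with non-Gaussian noise, a Kalman filter can lose order $\gamma^2$ even on linear plants, where probing plays no role.

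The Hellinger distance between two laws is given by $d(P,Q)^2=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. Let $\nu_\sigma$ be the law of $v_0+\sigma$, and define

$$
\chi(t)=\sup_{|\sigma|\le t}d(\nu,\nu_\sigma)^2\le 2 .
$$

**Remark 2.1.** We use three standard facts.

1. We have $\chi(t)\to0$ as $t\to0$ if and only if $\nu$ has a density. One direction is the continuity of translation in $L^2$. For the other, the averages of $\nu_\sigma$ over small balls have densities and converge to $\nu$ in total variation.
2. If $\nu$ has a density $p$, then $d(\nu,\nu_\sigma)^2\le\|p-p(\cdot-\sigma)\|_{L^1}$. The right side is $O(|\sigma|)$ if $p$ has bounded variation.
3. If $p(v)\propto(1-v^2)^{s-1}$ on $(-1,1)$ with $0<s\le1$, then $\chi(t)\asymp t^s$ as $t\to0$. Indeed, $\nu_t$ puts mass of order $t^s$ outside $[-1,1]$. Conversely, the points within $2t$ of $\pm1$ contribute $O(t^s)$ to the $L^1$ distance, and the rest contribute at most $t\int_{|v|\le1-t}|p'|=O(t^s)$.

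The case $s=\frac12$ is the arcsine law, the law of a sinusoid sampled at a uniformly random phase. ⋄

## 3. Motivating Example

Fix $0<\delta<1$, $N\ge3$, a set point $\theta\in\mathbb R$ and a unit vector $e\in\mathbb R^{n_h}$. Consider

$$
\begin{aligned}
f(x,u)&=\begin{pmatrix}(1+\delta)x^{(1)}+\delta u^{(1)}\\ (1-\delta)x^{(2)}+\delta u^{(2)}(1+x^{(1)})\end{pmatrix},& h(x)&=x^{(2)}e,\\
l(x,u)&=\delta\big((x^{(1)})^2+(u^{(1)})^2+(u^{(2)}-\theta)^2\big),& m(x)&=(x^{(1)})^2,
\end{aligned}\tag{3.1}
$$

with $\bar x_0=0$ and $\mathbb U=[-1,1]\times[\theta-1,\theta+1]$. For $\theta=0$ and $n_h=1$, the dynamics, sensor and stage cost are those of [8, Section 3]. Unless stated otherwise, we take $w_k=0$ and $\xi=(Z,0)$, where $Z=\pm1$ with equal probability. The nominal cost is a strictly convex quadratic, so Assumptions 1–3 hold.

The first state component forms a scalar linear-quadratic problem. Let $\gamma\zeta_k$ be the deviation of $x_k^{(1)}$ from its noise-free response to the applied inputs. Here $\zeta_k=(1+\delta)^kZ$. Put $\hat\zeta_k=\mathbb E[\zeta_k\mid\eta^{[k-1]}]$. Completing squares gives Riccati weights $r_k>0$ and gains $\kappa_k\ne0$ such that

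$$
J(\pi)=\text{const}+\sum_{k=0}^{N-1}\mathbb E\Big\{r_k\big(u^{(1)}_k-\kappa_k\hat x^{(1)}_k\big)^2+\delta\big(u^{(2)}_k-\theta\big)^2-\gamma^2r_k\kappa_k^2\hat\zeta_k^2\Big\}.\tag{3.2}
$$

The constant does not depend on $\pi$. Certainty equivalent MPC makes the first two terms in braces vanish.

To evaluate the third term, let $p_\pm$ be densities of $\nu_{\pm te}$ with respect to a common measure. Define

$$
I(t)=\mathbb E\big\{\mathbb E[Z\mid tZe+v_1]^2\big\}=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}.
$$

Since $(\sqrt{p_+}+\sqrt{p_-})^2\ge p_++p_-$, we have

$$
I(t)\ge\tfrac12\,d(\nu,\nu_{2te})^2,\qquad I(0)=0.\tag{3.3}
$$

**Proposition 3.1.** *Suppose that $\theta=0$ or $N=3$, and put $c_0=r_2\kappa_2^2(1+\delta)^4$. For all $|t|\le\delta$,*

$$
R_{\rm CE}\ge c_0\gamma^2\big(I(\delta\theta+t)-I(\delta\theta)\big)-t^2/\delta .
$$

*Proof.* Compare with the controller that applies $u_0^{(2)}=\theta+t/\delta$ and otherwise uses the certainty equivalent rule. The measurement $\eta_0$ is pure noise, and

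$$
\eta_1=\delta u_0^{(2)}e+\gamma\big(\delta u_0^{(2)}Ze+v_1\big).
$$

Hence $\hat\zeta_0=\hat\zeta_1=0$ and $\mathbb E\hat\zeta_2^2=(1+\delta)^4I(\delta u_0^{(2)})$ for both controllers. If $N=3$, the claim follows from (3.2). If $\theta=0$, the terms with $k\ge3$ vanish for certainty equivalent MPC and are nonpositive for the competitor. ⋄

If $I(t)\asymp t^s$ with $s<2$, a pulse gains order $\gamma^2t^s$ and costs order $t^2$. The net gain has order $\gamma^{4/(2-s)}$. The next three sections show that no plant permits more when $\chi(t)=O(t^s)$ with $s<1$.

## 4. Model Predictive Control

Let $\bar x_k=x_k(\bar u,0)$. By Assumption 3, the noise-free problem started from $\bar x_k$ at time $k$ has the unique minimizer $\bar u_{[k]}$, with a positive definite Hessian. By compactness and the implicit function theorem, its minimizer remains unique and interior for nearby initial states, and is Lipschitz in them. In particular, $\mu_k$ is Lipschitz near $\bar x_k$.

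Call a controller *passive* if, almost surely in its own closed loop,

$$
|u_k-\mu_k(\hat x_k)|\le C\gamma^2\qquad\text{for all }k.
$$

By induction on $k$, a passive controller satisfies $|u_k-\bar u_k|\le C\gamma$ almost surely.

**Remark 4.1.** If $\nu$ has a positive definite covariance, self-reflective MPC adds to the nominal objective $\gamma^2$ times a function that is uniformly Lipschitz near the nominal plan. The local minimizer therefore moves by $O(\gamma^2)$, as observed in [8, Section 7]. This controller is thus passive once its state estimate is replaced by $\hat x_k$. ⋄

**Lemma 4.2.** *There are constants $K_0,\dots,K_{N-1}$, which can be taken larger than any prescribed number, with the following property. Every controller can be replaced, without increasing $J$, by one that satisfies $|u_k-\bar u_k|\le K_k\gamma$ for all $k$ and all measurement sequences.*

*Proof.* Assumptions 1 and 3 give, with $r=|u-\bar u|/\gamma$,

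$$
\gamma^2(cr^2-Cr)\le F(u,\gamma\omega)-F(\bar u,\gamma\omega)\le C\gamma^2(r^2+r)
$$

on $\mathbb U^N$. Put $S_k=\sum_{j<k}K_j$. Choose $K_k$ successively so that $cr^2-Cr\ge C(S_k^2+S_k)$ for all $r\ge K_k$.

Follow the given controller until the first time $k$ at which it would violate the bound, and apply $\bar u_{[k]}$ from then on. On such a path, the original input has $r\ge K_k$ and the new one has $r\le S_k$. So the cost does not increase on any path. ⋄

From now on, controllers are confined in this way. We take the $K_k$ so large that the passive controller under consideration changes only on a null set.

Factor $\nabla^2_{uu}F(\bar u,0)=2L^{\mathsf T}L$ with $L$ lower triangular, and introduce

$$
b=L(u-\bar u)/\gamma,\qquad y_k=\big(\eta_k-h(x_k(u,0))\big)/\gamma .
$$

Both changes of variables are causal and causally invertible. A confined controller thus becomes a *policy*: a Borel map $y\mapsto b(y)$ into a fixed bounded convex set, with $b_k$ depending only on $y^{[k-1]}$.

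**Lemma 4.3.** *In these variables,*

$$
y_k=\varphi_k(\omega,b)+v_k,\qquad J=\mathrm{const}+\gamma^2\,\mathbb E\,\psi(\omega,b),\qquad \psi(\omega,b)=|b-z(\omega)|^2+\gamma\rho(\omega,b).
$$

*The map $z$ is linear. The function $\rho$ is bounded and Lipschitz in $b$, uniformly in $\omega$ and $\gamma$. Moreover,*

$$
|\varphi_k(\omega,b)-\varphi_k(\omega,b')|\le C\gamma\,|(b-b')^{[k-1]}|.\tag{4.1}
$$

*The policy $g$ of a passive controller satisfies, almost surely in its own closed loop,*

$$
\big|g_k-\mathbb E[z_k\mid y^{[k-1]}]\big|\le C\gamma .\tag{4.2}
$$

*Proof.* We have $\varphi_k=\big(h(x_k(u,\gamma\omega))-h(x_k(u,0))\big)/\gamma$. This depends on $u$ only through $u^{[k-1]}$, and its derivative with respect to $u$ is bounded. This proves (4.1).

Write $u=\bar u+\gamma a$, and let $D$ be the mixed second derivative of $F$ at $(\bar u,0)$. On bounded sets, the gradient in $a$ of $\gamma^{-2}\big(F(u,\gamma\omega)-F(\bar u,\gamma\omega)\big)$ equals $2L^{\mathsf T}La+D\omega+O(\gamma)$. Integrating from $a=0$ gives the cost formula with $z=-\frac12L^{-\mathsf T}D\omega$.

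For (4.2), put $\hat\omega=\mathbb E[\omega\mid y^{[k-1]}]$. Taylor's formula gives $\hat x_k=x_k(u,\gamma\hat\omega)+O(\gamma^2)$. The components $w_j$, $j\ge k$, of $\hat\omega$ vanish. Hence the optimal noise-free plan from $x_k(u,\gamma\hat\omega)$ minimizes $\psi(\hat\omega,b)$ over $b_{[k]}$, with $b^{[k-1]}$ fixed. This plan is within $O(\gamma)$ of $\bar u_{[k]}$, and stationarity gives $b_k=z_k(\hat\omega)+O(\gamma)$. Since $\mu_k$ is Lipschitz, the passive input differs from the first input of this plan by $O(\gamma^2)$. This changes $b_k$ by $O(\gamma)$. ⋄

## 5. State Estimation

Conditional means need not be continuous functions of the measurements, and they are fed back into later measurements. This section shows that they are nevertheless regular in mean square. Conditional expectations of a variable bounded by $K$ are always taken in versions bounded by $K$.

**Lemma 5.1.** *Let $d=d(P,Q)$ and $|X|\le K$.*

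1. *We have $|\mathbb E_PX-\mathbb E_QX|\le d\,(\|X\|_P+\|X\|_Q)$ and $\|X\|_Q\le\|X\|_P+Kd$.*
2. *For every $\sigma$-field $\mathcal G$, we have $\|\mathbb E_P[X\mid\mathcal G]-\mathbb E_Q[X\mid\mathcal G]\|_P\le5Kd$.*
3. *If $P,Q$ are laws of a pair $(A,B)$, with marginals $P_A,Q_A$ and kernels $P(\cdot\mid A),Q(\cdot\mid A)$, then*

$$
d\le d(P_A,Q_A)+\big\|d\big(P(\cdot\mid A),Q(\cdot\mid A)\big)\big\|_P .
$$

*Proof.* Part 1 follows from the Cauchy–Schwarz and triangle inequalities applied to the square roots of the densities.

For part 2, let $Y$ be the difference of the conditional expectations. The variable $Y^{\mathsf T}(X-\mathbb E_Q[X\mid\mathcal G])$ has mean $\|Y\|_P^2$ under $P$ and mean zero under $Q$. Part 1 gives $\|Y\|_P^2\le2Kd\,(2\|Y\|_P+2Kd)$, which implies the claim.

Part 3 is the triangle inequality through the law with marginal $P_A$ and kernel $Q(\cdot\mid A)$. ⋄

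For the rest of this section, assume that

$$
\chi(t)\le Ct^s\quad\text{for all }t\ge0,\qquad 0<s<2,\tag{5.1}
$$

and put $\lambda=\gamma+\gamma^{s/(2-s)}$. By Young's inequality, for every $\beta>0$ there is a constant $C_\beta$ with

$$
(\gamma\Delta)^{s/2}\le\beta\Delta+C_\beta\lambda\qquad\text{for all }\Delta\ge0.\tag{5.2}
$$

A law $P$ of $(\omega,y)$ *follows* a policy $b$ *from time $j$* if, for every $k\ge j$, the law of $y_k$ given $(\omega,y^{[k-1]})$ is $\nu_{\varphi_k(\omega,b(y))}$. The closed-loop law of $b$ follows $b$ from time $0$. Define

$$
\varepsilon_j(b,P)^2=\sum_{k\ge j}\big\|b_k-\mathbb E_P[z_k\mid y^{[k-1]}]\big\|_P^2 .
$$

**Lemma 5.2.** *Let $P$ follow $g$ and $Q$ follow $b$ from time $j$, where $b_k=g_k$ for $k<j$. Let $d_j$ be the Hellinger distance between their marginals on $(\omega,y^{[j-1]})$, and put $\Delta=\|b-g\|_P$. Then*

$$
d(P,Q)\le d_j+C(\gamma\Delta)^{s/2},\qquad
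\Delta+d(P,Q)\le C\big(d_j+\varepsilon_j(g,P)+\varepsilon_j(b,Q)+\lambda\big).
$$

*Proof.* Repeated use of Lemma 5.1(3) and (4.1) gives

$$
d(P,Q)\le d_j+N\big(\mathbb E_P\,\chi(C\gamma|b-g|)\big)^{1/2}.\tag{5.3}
$$

The first claim follows from (5.1) and Jensen's inequality.

For $k\ge j$, insert the two conditional means of $z_k$ between $g_k$ and $b_k$. Lemma 5.1(1) and (2) give

$$
\Delta\le C\big(\varepsilon_j(g,P)+\varepsilon_j(b,Q)+d(P,Q)\big).
$$

Substitute the first claim and use (5.2) with a small $\beta$ to absorb the term in $\Delta$. ⋄

Now let $g$ be passive, with closed-loop law $P$. Define its cost-to-go functions for all arguments by $\Psi_{N-1}=\psi(\omega,g(y))$ and

$$
\Psi_{k-1}(\omega,y^{[k-1]})=\int\Psi_k\big(\omega,y^{[k-1]},\varphi_k(\omega,g)+v\big)\,\nu(\mathrm dv).
$$

They are uniformly bounded.

**Lemma 5.3.** *For $P$-almost every $y^{[k-1]}$ and every $\sigma\in\mathbb R^{n_h}$,*

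$$
\mathbb E_P\Big[\big|\Psi_k(\omega,y^{[k-1]},y_k+\sigma)-\Psi_k(\omega,y^{[k]})\big|^2\,\Big|\,y^{[k-1]}\Big]^{1/2}\le C\big(|\sigma|^{s/2}+\lambda\big).
$$

*Proof.* Let $P_*$ be $P$ conditioned on $y^{[k-1]}$. Let $Q$ be the image of $P_*$ under the map that replaces $y_k$ by $y_k-\sigma$. Let $b(y)$ be $g$ evaluated with $y_k+\sigma$ in place of $y_k$.

Then $P_*$ follows $g$ and $Q$ follows $b$ from time $k+1$, and $b_i=g_i$ for $i\le k$. The variable $\omega$ has the same law under $P_*$ and $Q$, so $d_{k+1}\le\chi(|\sigma|)^{1/2}$. Translating $y_k$ only relabels the data, so (4.2) gives

$$
\varepsilon_{k+1}(b,Q)=\varepsilon_{k+1}(g,P_*)\le C\gamma .
$$

By Lemma 5.2,

$$
\|b-g\|_{P_*}+d(P_*,Q)\le C\big(|\sigma|^{s/2}+\lambda\big).
$$

The two values of $\Psi_k$ in the statement are versions of $\mathbb E_Q[\psi(\omega,b)\mid\omega,y^{[k]}]$ and $\mathbb E_{P_*}[\psi(\omega,g)\mid\omega,y^{[k]}]$. By Lemma 5.1(2) and the Lipschitz continuity of $\psi$, their distance in $L^2(P_*)$ is at most $C\,d(P_*,Q)+C\|b-g\|_{P_*}$. ⋄

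## 6. Avoidable Loss of Optimality

Shifting a measurement by $t$ changes a bounded expectation by $O(\chi(t)^{1/2})$. This estimate is too weak to match Section 3. The next lemma gains a second small factor from the regularity of the integrand.

**Lemma 6.1.** *Let $\Psi:\mathbb R^{n_h}\to[-K,K]$ be a Borel function. Put*

$$
G(\sigma)=\int\Psi\,\mathrm d\nu_\sigma,\qquad U(\sigma)=\|\Psi(\cdot+\sigma)-\Psi\|_\nu,
$$

*and let $\bar U(t)$ be the average of $U$ over the ball $|\sigma|\le t$. For $t>0$ and $|\tau|\le t$,*

$$
|G(\tau)-G(0)|\le C\sum_{j\ge0}2^{-j}\chi(2^jt)^{1/2}\Big(\chi(2^jt)^{1/2}+\bar U(2^{j+1}t)\Big),
$$

*where $C$ depends only on $K$ and $n_h$.*

*Proof.* A second difference of $G$ is a product of two increments:

$$
G(2\tau)-2G(\tau)+G(0)=\int\big(\Psi(\cdot+\tau)-\Psi\big)\,\mathrm d(\nu_\tau-\nu).
$$

By Lemma 5.1(1), its absolute value is at most $2\chi(t)^{1/2}\big(U(\tau)+K\chi(t)^{1/2}\big)$. For any $\sigma$, the same lemma gives

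$$
U(\tau)\le U(\tau+\sigma)+\|\Psi(\cdot+\sigma)-\Psi\|_{\nu_\tau}\le U(\tau+\sigma)+U(\sigma)+2K\chi(t)^{1/2}.
$$

Averaging over $|\sigma|\le t$ yields $U(\tau)\le C\bar U(2t)+2K\chi(t)^{1/2}$. Apply these bounds with $2^j\tau$ and $2^jt$ to the identity

$$
G(\tau)-G(0)=-\sum_{j\ge0}2^{-j-1}\big(G(2^{j+1}\tau)-2G(2^j\tau)+G(0)\big).
$$

This identity holds because the sum telescopes and $G$ is bounded. ⋄

The average $\bar U$ is needed because the shift $\tau$ below depends on the hidden variable $\omega$, whereas the shift in Lemma 5.3 does not.

**Theorem 6.2.** *Let Assumptions 1–3 hold, and let $\pi$ be passive.*

1. *We always have $R(\pi)=O(\gamma^2)$. If $\nu$ has a density, then $R(\pi)=o(\gamma^2)$.*
2. *If $\chi(t)=O(t^s)$, then*

$$
R(\pi)=\begin{cases}O(\gamma^{4/(2-s)}),&0<s<1,\\ O(\gamma^4\log^2(1/\gamma)),&s=1,\\ O(\gamma^4),&s>1.\end{cases}
$$

3. *If $\nu$ has a density of bounded variation, then $R(\pi)=O(\gamma^4)$.*

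*Proof.* Let $g$ be the policy of $\pi$ and $P$ its closed-loop law. Let $b$ be any policy, with closed-loop law $Q$. Put $d=d(P,Q)$, $\Delta=\|b-g\|_P$ and $\varepsilon=\varepsilon_0(b,Q)$. By Lemmas 4.2 and 4.3, $R(\pi)=\gamma^2\sup_b(-E_b)$, where

$$
E_b=\mathbb E_Q\psi(\omega,b)-\mathbb E_P\psi(\omega,g).
$$

All constants below are independent of $b$.

*Step 1: changing the policy under a fixed law.* Orthogonality of conditional expectations gives

$$
\mathbb E_Q|b-z|^2-\mathbb E_Q|g-z|^2=\varepsilon^2-\sum_k\big\|g_k-\mathbb E_Q[z_k\mid y^{[k-1]}]\big\|_Q^2 .
$$

By (4.2) and Lemma 5.1, each norm in the sum is at most $C(\gamma+d)$. The term $\gamma\rho$ contributes at most $C\gamma\|b-g\|_Q\le C\gamma(\Delta+d)$ in absolute value. Hence

$$
\mathbb E_Q\psi(\omega,b)-\mathbb E_Q\psi(\omega,g)\ge\varepsilon^2-C(\gamma^2+d^2+\gamma\Delta).\tag{6.1}
$$

Since $\psi$ and $\Delta$ are bounded, this gives $E_b\ge-C(\gamma+d)$. Inequality (5.3) does not use (5.1), and it gives $d\le N\chi(C\gamma)^{1/2}$. With Remark 2.1(1), this proves part 1.

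For parts 2 and 3 we may assume (5.1). If $s\ge2$, replace it by $3/2$. In part 3, take $s=1$. Lemma 5.2 with $j=0$ gives

$$
d\le C(\gamma\Delta)^{s/2},\qquad \varepsilon^2\ge c\Delta^2-C\lambda^2.\tag{6.2}
$$

*Step 2: changing the law under a fixed policy.* For fixed $(\omega,y^{[k-1]})$, use the notation of Lemma 6.1 with

$$
\Psi(v)=\Psi_k\big(\omega,y^{[k-1]},\varphi_k(\omega,g)+v\big),\qquad \tau=\varphi_k(\omega,b)-\varphi_k(\omega,g),
$$

and put $T_k=G(\tau)-G(0)$. Then $T_k=\mathbb E_Q[\Psi_k-\Psi_{k-1}\mid\omega,y^{[k-1]}]$. Since $\omega$ has the same law under $P$ and $Q$,

$$
\mathbb E_Q\psi(\omega,g)-\mathbb E_P\psi(\omega,g)=\sum_{k=0}^{N-1}\mathbb E_QT_k.\tag{6.3}
$$

By (4.1), $|\tau|\le t_k:=C\gamma|(b-g)^{[k-1]}|$, and $t_k$ is a function of $y^{[k-1]}$. Lemma 5.1(1) gives $|T_k|\le C\chi(t_k)^{1/2}$, so $\|T_k\|_P\le C(\gamma\Delta)^{s/2}$. The same lemma and (6.2) give

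$$
|\mathbb E_QT_k-\mathbb E_PT_k|\le d\,\big(2\|T_k\|_P+Cd\big)\le C(\gamma\Delta)^s.\tag{6.4}
$$

*Step 3: estimating $T_k$ under $P$.* Lemma 5.3 and the boundedness of $U$ show that, for almost every $y^{[k-1]}$ and every $t>0$,

$$
\mathbb E_P\big[\bar U(t)\mid y^{[k-1]}\big]\le C\big(\min\{1,t^{s/2}\}+\lambda\big).
$$

If $t_k=0$, then $T_k=0$. Otherwise apply Lemma 6.1 with $t=t_k$, take the conditional expectation, and use $\lambda\chi^{1/2}\le\lambda^2+\chi$. This gives

$$
\mathbb E_P\big[|T_k|\mid y^{[k-1]}\big]\le C\big(M(t_k)+\lambda^2\big),\qquad M(t)=\sum_{j\ge0}2^{-j}\min\{1,(2^jt)^s\}.\tag{6.5}
$$

Split the sum where $2^jt$ passes $1$. For $t\le\frac12$, this bounds $M(t)$ by $Ct^s$ if $s<1$, by $Ct\log(1/t)$ if $s=1$, and by $Ct$ if $s>1$.

In part 3, the $L^1$ bound of Remark 2.1(2) gives $|T_k|\le Ct_k$ directly. Thus (6.5) holds there with $M(t)$ replaced by $t$.

*Step 4: collecting terms.* Combine (6.1)–(6.5), and use Young's inequality to absorb $\gamma\Delta$ and $(\gamma\Delta)^s$. We obtain

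$$
E_b\ge\mathbb E_P\big\{c|b-g|^2-C\,M(C\gamma|b-g|)\big\}-C\lambda^2 .
$$

Minimize the expression in braces over the bounded range of $|b-g|$. The minimum is at least $-C\gamma^{2s/(2-s)}$ for $s<1$, and at least $-C\gamma^2\log^2(1/\gamma)$ for $s=1$. It is at least $-C\gamma^2$ for $s>1$ and in part 3. In each case, $\lambda^2$ is of at most the same order. Multiplying by $\gamma^2$ completes the proof. ⋄

## 7. Lower Bounds

The family (3.1) shows that none of the orders in Theorem 6.2 can be improved.

**Theorem 7.1.** *Consider the plants (3.1) with $N=3$, and let $\nu$ be as in Assumption 2.*

1. *If $\nu$ has no density, one of these plants has $R_{\rm CE}\ge c\gamma^2$.*
2. *If $0<s<1$ and each of these plants has $R_{\rm CE}=O(\gamma^{4/(2-s)})$, then $\chi(t)=O(t^s)$.*
3. *For every $\nu$, one of these plants has $R_{\rm CE}\ge c\gamma^4$.*
4. *There is a scalar law $\nu$ with a bounded density and $\chi(t)=O(t)$ for which one of these plants has $R_{\rm CE}\ge c\gamma^4\log^2(1/\gamma)$.*

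*Proof.* For $\theta=0$, Proposition 3.1 and (3.3) give

$$
R_{\rm CE}\ge\tfrac12c_0\gamma^2\,d(\nu,\nu_{2te})^2-t^2/\delta\qquad(|t|\le\delta).\tag{7.1}
$$

With the coordinate vectors $e_i$, translation invariance and the triangle inequality give

$$
d(\nu,\nu_\sigma)\le\sum_i d(\nu,\nu_{\sigma_ie_i}).\tag{7.2}
$$

*Part 1.* By Remark 2.1(1) and (7.2), there are a coordinate vector $e$ and a sequence $t\to0$ along which $d(\nu,\nu_{2te})\ge c$. Take this limit in (7.1) with $\gamma$ fixed.

*Part 2.* For each coordinate vector $e$, put $\gamma=|t|^{(2-s)/2}$ in (7.1). Then $R_{\rm CE}=O(t^2)$, so $d(\nu,\nu_{2te})^2=O(|t|^s)$. Now use (7.2).

*Part 3.* By part 1, we may assume that $\nu$ has a density. The function $(a,b)\mapsto(a-b)^2/(a+b)$ is Lipschitz on the nonnegative quadrant, so $I$ is continuous. We have $I(0)=0$. Also $I(2)=1$, because $\nu_{2e}$ and $\nu_{-2e}$ have disjoint supports.

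Let $t_0$ minimize $I(t)-t/4$ on $[0,2]$. Then $t_0<2$, and $I(t_0+t)-I(t_0)\ge t/4$ for small $t>0$. Apply Proposition 3.1 with $\theta=t_0/\delta$ and $t=c_0\delta\gamma^2/8$.

*Part 4.* On $(0,1)$, put

$$
p_1(v)=2+\cos(\log v),\qquad p_2(v)=2+\sin(\log v),
$$

and extend both functions by zero. Let $p(v)$ be the probability density proportional to $p_1(v)+p_2(v-3)$. An affine change of variable centers this law and moves its support into $[-1,1]$. It only rescales the arguments of $\chi$ and $I$, so we compute with $p$ itself.

The functions $\sqrt{p_i}$ are bounded and have derivatives $O(1/v)$ on $(0,1)$. Hence

$$
\chi(t)\le Ct+Ct^2\int_t^1v^{-2}\,\mathrm dv=O(t).
$$

Let $\Gamma(a,b)=ab/(a+b)$, with $\Gamma(0,0)=0$. Then $I(t)=1-2\int\Gamma(p(v),p(v+2t))\,\mathrm dv$. For small $\epsilon\ge0$, this becomes

$$
I\Big(\frac{3-\epsilon}2\Big)=1-c_1S(\epsilon),\qquad S(\epsilon)=\int_0^1\Gamma\big(p_1(v),p_2(v-\epsilon)\big)\,\mathrm dv,
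$$

with a constant $c_1>0$. The interval $(0,2\epsilon)$ contributes $O(\epsilon)$. On $(2\epsilon,1)$, first order expansion of the integrand in $\epsilon$ has remainder $O(\epsilon^2/v^2)$. Therefore

$$
S(\epsilon)-S(0)=-\epsilon\int_{2\epsilon}^1\partial_b\Gamma(p_1,p_2)\,p_2'\,\mathrm dv+O(\epsilon).
$$

As $v$ increases from $2\epsilon$ to $1$, the point $(p_1,p_2)$ runs counterclockwise around the unit circle centered at $(2,2)$. It makes $\frac1{2\pi}\log(1/\epsilon)+O(1)$ turns. By Green's theorem, each full turn contributes the integral of $\partial_a\partial_b\Gamma=2ab/(a+b)^3>0$ over the enclosed disc. Consequently,

$$
I(\tfrac32-t)-I(\tfrac32)\ge ct\log(1/t)
$$

for small $t>0$. Apply Proposition 3.1 at the corresponding set point, with a negative pulse whose size is a small multiple of $\gamma^2\log(1/\gamma)$. ⋄

**Corollary 7.2.** *Fix a measurement noise law $\nu$ as in Assumption 2.*

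1. *We have $R_{\rm CE}=o(\gamma^2)$ for every plant if and only if $\nu$ has a density.*
2. *For $2<q<4$, we have $R_{\rm CE}=O(\gamma^q)$ for every plant if and only if $\chi(t)=O(t^{2-4/q})$.*
3. *The bound $R_{\rm CE}=o(\gamma^4)$ fails for some plant.*

*Proof.* Combine Theorems 6.2 and 7.1, with $s=2-4/q$ in part 2. ⋄

In particular, the gain from probing is $O(\gamma^3)$ on all plants, and thus within the remainder used in [8], exactly when $\chi(t)=O(t^{2/3})$.

## 8. Case Study: Self-Reflective MPC

This section considers the controller of [8] with its own EKF, initialized with the true mean and variance. It minimizes the nominal cost plus

$$
\frac\alpha2\sum_k\operatorname{Tr}(\Phi_k\Sigma_k),
$$

where $\alpha\ge0$ is a tuning parameter. Here $\Sigma_k$ is the EKF variance predicted along the plan. The weight $\Phi_k=G_k^{xu}(G_k^{uu})^{-1}G_k^{ux}$ is formed from the Hessian blocks of the backward Riccati recursion along the plan.

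**Theorem 8.1.** *Consider (3.1) with $\theta=0$, $n_h=1$, fixed $N\ge3$, $w_k=0$ and $\xi=(Z,0)$. Fix $\alpha\ge0$, and suppose that $\chi(t)\asymp t^s$ as $t\to0$, where $0<s<2$. For small $\gamma$, the following statements hold.*

1. *Self-reflective MPC applies $u_k=0$ for $k=0,\dots,N-1$.*
2. *Its avoidable loss satisfies $R_{\rm SR}\asymp\gamma^{4/(2-s)}$. One pulse of size $\asymp\gamma^{2/(2-s)}$, followed by certainty equivalent MPC, lowers the cost by this order.*
3. *Every controller with $\mathbb E\sum_k(u_k^{(2)})^2=o(\gamma^{4/(2-s)})$ has avoidable loss at least $(1-o(1))R_{\rm SR}$, whichever estimator it uses.*

*Proof.* Take $e=1$; the sign is immaterial. For any input sequence, the state differs from its noise-free response by $\gamma Z\big((1+\delta)^k,\beta_k\big)$, where

$$
\beta_k=\delta\sum_{i<k}(1-\delta)^{k-1-i}(1+\delta)^i\,u_i^{(2)}.
$$

In particular, $y_k=\beta_kZ+v_k$.

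*Part 1.* The second state component enters neither the cost nor the dynamics of the first. The backward recursion is therefore that of the scalar linear-quadratic problem. Thus $\Phi_k$ does not depend on the plan, and only its $(1,1)$ entry is nonzero.

Suppose that no input has been applied so far. Then the EKF estimate is zero, and along any plan

$$
(\Sigma_k)_{11}=\frac{\gamma^2(1+\delta)^{2k}}{1+\sum_{i<k}\beta_i^2/\operatorname{Var}(v_0)} .
$$

A planned sequence $u^{(2)}$ lowers the variance term by at most $C\alpha\gamma^2|u^{(2)}|^2$. It raises the nominal cost by $\delta|u^{(2)}|^2$. For small $\gamma$, the unique optimal plan is therefore $u=0$. Induction proves part 1. Certainty equivalent MPC also applies $u=0$, so $R_{\rm SR}=R_{\rm CE}$.

*Parts 2 and 3.* Taking the supremum in (7.1) gives $R_{\rm CE}\ge\frac12c_0\gamma^2\chi(2t)-t^2/\delta$. Choose $t$ as a small multiple of $\gamma^{2/(2-s)}$. This gives the lower bound and the pulse in part 2.

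For an arbitrary controller $\pi$, put $a^2=\mathbb E\sum_k(u_k^{(2)})^2$. Let $P$ be its law of $(Z,y)$, and let $Q$ be the law with $y_k=v_k$. Lemma 5.1(3) and Jensen's inequality give $d(P,Q)^2\le Ca^s$. Under $Q$, the conditional mean of $Z$ is zero. Lemma 5.1(2) therefore gives $\mathbb E_P\hat\zeta_k^2\le Ca^s$. By (3.2),

$$
J(\pi)-J_{\rm CE}\ge\delta a^2-C\gamma^2a^s .
$$

The right side is always at least $-C\gamma^{4/(2-s)}$. Under the hypothesis of part 3, it is at least $-o(\gamma^{4/(2-s)})$. ⋄

For arcsine noise, the pulse has size $\gamma^{4/3}$ and gains order $\gamma^{8/3}$. For uniform noise of the same variance, the best possible gain has order $\gamma^4$. The self-reflective objective is identical in the two cases. For $s<1$, part 3 also shows that no $O(\gamma^2)$ correction of the nominal input recovers a fixed fraction of the gain.

**Remark 8.2.** The fourth order law can also fail when all noise variables have densities. Take $\theta=0$ and $e=1$ in (3.1). Let all scalar noise components be independent, each with a scaled law from Remark 2.1(3). Identity (3.2) remains valid, and certainty equivalent MPC still has $\hat\zeta_k=0$.

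With $Z=\xi^{(1)}$, a pulse $u_0^{(2)}=t/\delta>0$ gives

$$
y_1=tZ+\tilde v,\qquad \tilde v=(1-\delta)\xi^{(2)}+w_0^{(2)}+v_1 .
$$

Let $s$ be the sum of the exponents of these three noise terms, and suppose that $s<1$. If $v^*$ is the right endpoint of the support of $\tilde v$, then $\mathbb P(\tilde v>v^*-t)\asymp t^s$. The event $A=\{y_1>v^*\}$ forces $Z>0$, and both $\mathbb P(A)$ and $\mathbb E[Z1_A]$ have order $t^s$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\big\{\mathbb E[Z\mid y_1]^2\big\}\ge\frac{\mathbb E[Z1_A]^2}{\mathbb P(A)}\ge ct^s .
$$

Thus $\mathbb E\hat\zeta_2^2\ge ct^s$, and (3.2) again gives $R_{\rm CE}\ge c\gamma^{4/(2-s)}$. ⋄

## 9. Conclusions

For regular finite-horizon problems with small bounded noise, the worst-case order of the value of probing is determined by the Hellinger modulus of the measurement noise. The fourth order law of state feedback extends to output feedback with exact conditional means when the noise density has bounded variation. For rougher laws, every exponent between two and four occurs, and the variance-based objective of self-reflective MPC can miss the entire gain.

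The constants obtained here depend on the horizon. The equivalences concern the worst case over plants and process noise laws, so an individual plant may have a smaller gap. Bounds that are uniform in the horizon, and the exact order for a prescribed process noise law, are not addressed.
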